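# Face Checks of Low Order Cannot Certify a List of Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether a list of extreme points of a polytope is complete. Murty proposed a procedure based on the faces determined by two facets or by two known extreme points, followed by a nearest point step. He believed that it enumerates the extreme points of every polytope.

We extend his face checks from pairs to sets of any size $k$, and show that $k$ must grow polynomially before they can certify completeness. From generalized quadrangles we obtain polytopes with $N$ facets, and lists of $N$ extreme points, that pass all face checks of order up to $N^{1/3}-1$ although the polytope has $\exp(\Omega(N^{1/3}/\log N))$ extreme points.

A second family, of size exponential in $k$, also passes the nearest point step. On it, an admissible run of Murty's whole procedure terminates with one extreme point missing, so his conjecture is false.

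Finally, the lists from quadrangles look locally like a $k$-neighborly polytope with a $k$-neighborly dual. We prove that an actual polytope with this property is a simplex or has at least $2^{(k+1)/2}-1$ extreme points and facets in total.

**Key words** Enumeration of extreme points, segments, mukkadvayams, star faces, dual polytopes, nearest points, generalized quadrangles, neighborly polytopes.

## 1 Introduction

Let $K$ be a polytope of dimension $n$ given by an integer system

$$Ax=b,\qquad x\ge 0 \tag{1}$$

in $m$ variables, where the sets $F_j=\{x\in K: x_j=0\}$ are the distinct facets of $K$. We have a list of extreme points of $K$, with convex hull $\Gamma$. We want to decide whether $\Gamma=K$, and to find a new extreme point if not.

We write $e_i$ for a unit vector, $\mathbf 1$ for a vector of ones, and LP for linear program. The empty set has dimension $-1$. Following Murty [9], a face $F$ of $K$ is a **star face** if $\dim(F\cap\Gamma)<\dim F$. From a star face one gets a new extreme point by linear programming. The difficulty is to know which faces to examine.

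**Definition 1.1 (Mukkadvayam of order $k$):** We call $\Gamma$ a *mukkadvayam of order $k$* of $K$ if it passes the following **face checks**.

- **(P$_k$)** For every set $U$ of at most $k$ indices, $F_U=\{x\in K:x_j=0 \text{ for } j\in U\}$ is not a star face.
- **(D$_k$)** For every set $T$ of at most $k$ listed points, the smallest faces of $\Gamma$ and of $K$ containing $T$ have the same dimension.

Each check takes polynomial time. A failure of (D$_k$) also produces a new extreme point. To see this, take an affine function $h\ge0$ on $\Gamma$ that vanishes exactly on the smallest face of $\Gamma$ containing $T$. On the smallest face of $K$ containing $T$, either $h$ takes a negative value, or it vanishes and that face is a star face.

The face checks in [9] have order 2. If a constant order forced $\Gamma=K$, extreme points could be enumerated in time polynomial in the input and output. A polylogarithmic order would give quasi-polynomial time. Our results are the following.

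1. For every prime power $q$ there is a mukkadvayam $\Gamma\ne K$ of order $q$ with fewer than $(q+1)^3$ listed points, where $K$ has fewer than $(q+1)^3$ facets (Theorem 4.2). So no order that is subpolynomial in the size of the data gives a correct stopping rule.
2. For every $k\ge3$ there is a system (1) on which the whole procedure of [9] can terminate with a mukkadvayam of order $k$ that misses one extreme point (Theorem 5.1). This happens for a suitable feasible basis and suitable choices in the steps that leave a choice open.
3. If a polytope other than a simplex and its dual are both $k$-neighborly, then its total number of extreme points and facets is exponential in $k$ (Theorem 6.2).

Results 1 and 2 are unconditional, but they concern this family of methods. They do not determine the complexity of extreme point enumeration itself.

## 2 Historical Note

Deciding whether $\Gamma=K$ is known as polytope verification. It is polynomially equivalent to enumerating extreme points [6] and to recognizing slack matrices [4]. Khachiyan et al. [7] showed that enumeration is hard for unbounded polyhedra. Allamigeon, Id-Sahra and Strub [1] recently gave a method for certifying a list, which takes polynomial time for simple polytopes.

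The idea of comparing faces of $\Gamma$ with faces of $K$ is due to Murty and Chung [10]. Murty [9] made it symmetric under duality. He reports a 5-dimensional example of Tiwary that passes all his steps before the nearest point step. With that step added, he gave a correctness theorem for the polytopes of **Class 2**. In these, every hyperplane through an extreme point has some facet at that point entirely on one side. He conjectured correctness for all other polytopes too.

The following observation shows that all the difficulty lies in the conjecture.

**Theorem 2.1:** *Every extreme point of a Class 2 polytope is the lexicographic minimum or maximum of a facet. In particular there are at most $2m$ extreme points.*

**Proof:** For small $\varepsilon>0$, the function $c(x)=\sum_j\varepsilon^jx_j$ orders the extreme points strictly and lexicographically. Let $v$ be an extreme point. Some facet containing $v$ lies on one side of the hyperplane $c(x)=c(v)$, so $v$ minimizes or maximizes $c$ on that facet. □

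Section 4 uses classical facts on generalized quadrangles [12]. The points of the polytope constructed there are, in the language of finite geometry, nonnegative weighted tight sets [2, 11]. The eigenvalue identity (2) and the tight set $H\cup H^\perp$ come from that theory. Our count of extreme points uses the method of Figiel, Lindenstrauss and Milman [3].

A polytope other than a simplex that is $k$-neighborly together with its dual is known to have dimension at least $4k-2$. This follows from results in Grünbaum [5]; see Maksimenko [8]. Section 6 gives an exponential bound on its size.

## 3 The Dual Polytope and the Steps of the Procedure

Suppose $\dim\Gamma=n$, and let $\bar w$ be the average of the listed points. The **dual polytope** $\Omega$ of $\Gamma$ consists of the affine functions $h$ on the affine hull of $K$ with $h\ge0$ on $\Gamma$ and $h(\bar w)=1$. Its extreme points correspond to the facets of $\Gamma$. Its facets are $H_w=\{h\in\Omega:h(w)=0\}$, one for each listed $w$.

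The functions in $\Omega$ that are nonnegative on $K$ form the dual polytope $D$ of $K$. The edges of $D$ correspond to the **ridges** of $K$, its faces of dimension $n-2$. Star faces of $\Omega$ are defined with respect to $D$.

In these terms, the steps of [9] are as follows.

**LD step on a star face $F$:** Choose an affine function that vanishes on the listed points of $F$ but not on all of $F$. Optimize it over $F$ in a direction where the optimum is nonzero, and list an optimal extreme point. This step is used for $F=K$ and, under the name LDF-1, for facets.

**NS-1 step:** Suppose an edge of $\Gamma$ is not an edge of $K$. Choose a linear function that is maximized over $\Gamma$ exactly on this edge. Its optimum face over $K$ contains an unlisted extreme point, and one is listed.

**Dual polytope step:** When the steps above no longer apply, apply NS-1 to $D\subset\Omega$. This gives an extreme point $h$ of $\Omega$ outside $D$. List an extreme point minimizing $h$ over $K$. (Neither $\Omega$ nor any of its facets is ever a star face.)

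When none of these steps applies, $\Gamma$ is a **mukkadvayam**. This means that every edge of $\Gamma$ is an edge of $K$, and that $K$, its facets and its ridges are not star faces. Order 2 implies these properties. Two more steps follow.

**Mukkadvayam checking step:** For all $i,j$, minimize and maximize $x_j$ over $F_i$. For all listed $w,w'$, minimize and maximize $h(w')$ over $H_w$. The step produces nothing if none of the optimum faces is a star face.

**Final step:** A feasible basis of (1) is fixed at the outset. Distances in $K$ are Euclidean in its nonbasic variables, and distances in $\Omega$ are Euclidean in the coefficients of these variables.

For each listed $w\notin F_i$, find the point $x^*\in F_i$ nearest to $w$, and the smallest face $Q$ of $K$ containing $x^*$. The step looks for a linear function, nonconstant on $Q$, that is at least as large at $x^*$ as at all listed points of $Q$. So it produces nothing if $\Gamma$ contains a neighborhood of $x^*$ in $Q$. The same test is made in $\Omega$, with the extreme points of $D$ and the facets $H_w$.

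If these two steps produce nothing, the procedure declares the list complete.

## 4 Mukkadvayams of High Order

Let $q$ be a prime power, and fix a nondegenerate alternating form on $\mathbb F_q^4$. Call the 1-dimensional subspaces **points**, and the totally isotropic 2-dimensional subspaces **lines**. This is the generalized quadrangle $W(q)$. It has the following properties [12].

- There are $N=(q+1)(q^2+1)$ points and $N$ lines.
- Each line has $q+1$ points, and each point is on $q+1$ lines.
- Two points lie on at most one line. We write $p\sim p'$ if they are distinct and collinear.
- If $p$ is not on the line $\ell$, exactly one point of $\ell$ is collinear with $p$.

These properties remain true when points and lines are exchanged.

Let $S$ be the incidence matrix, with a row for each point and a column for each line. We identify a line with its column, and denote the column space by $\mathcal L$. The $(p,\ell)$ entry of $SS^TS$ is $2q+1$ if $p\in\ell$, and $1$ otherwise. Hence

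$$SS^Tf=2qf+\frac{\mathbf 1^Tf}{q+1}\,\mathbf 1\qquad\text{for all } f\in\mathcal L. \tag{2}$$

Let $K$ be the set of solutions of

$$\sum_{p'\sim p}x_{p'}-(q-1)x_p=1\quad\text{for every point }p,\qquad x\ge0. \tag{3}$$

The equations say $SS^Tx=2qx+\mathbf 1$. Since $\mathbf 1\in\mathcal L$, they imply $x\in\mathcal L$, and summing them gives $\mathbf 1^Tx=q+1$. With (2) we get

$$K=\{x\in\mathcal L:\ x\ge0,\ \mathbf 1^Tx=q+1\}.$$

Thus $K$ contains every line, and it contains the positive vector $\mathbf 1/(q^2+1)$. Let $\Gamma$ be the convex hull of the lines.

The matrix $SS^T$ has trace $N(q+1)$. It acts as $(q+1)^2$ on $\mathbf 1$, as $2q$ on $\mathcal L\cap\mathbf 1^\perp$, and as $0$ on $\mathcal L^\perp$. Therefore $n=\dim K=q(q+1)^2/2$.

**Theorem 4.1:** *Let $T$ be a set of at most $q$ lines, or the set of all lines through one point. Every $f\in\mathcal L$ that vanishes outside their union $X$ is a linear combination of the lines in $T$. If $f\in K$, it is a convex combination of them.*

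**Proof:** Subtract from $f$ its orthogonal projection on the span of $T$. The remainder $g$ lies in $\mathcal L$, vanishes outside $X$, and has sum zero on each line of $T$. By (2),

$$2q\|g\|^2\le\|S^Tg\|^2=\sum_{\ell\notin T}\Big(\sum_{p\in\ell}g_p\Big)^2. \tag{4}$$

Expand the right side. A point of $X$ is on at most $q$ lines outside $T$, so the square terms contribute at most $q\|g\|^2$.

The other terms are products $g_pg_{p'}$, over ordered pairs of points of $X$ joined by a line outside $T$. Fix $p\in X$. Such a partner $p'$ lies on a line of $T$ that does not contain $p$, and it is the unique point of that line collinear with $p$. So $p$ has at most $q-1$ partners if $|T|\le q$. It has none if all lines of $T$ pass through one point.

Since $g_pg_{p'}\le(g_p^2+g_{p'}^2)/2$, these terms contribute at most $(q-1)\|g\|^2$. Now (4) gives $2q\|g\|^2\le(2q-1)\|g\|^2$, and so $g=0$.

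Every line of $T$ has a point on no other line of $T$. So if $f\in K$, the coefficients are nonnegative. They sum to 1 because $\mathbf 1^Tf=q+1$. □

**Theorem 4.2:** *The polytope $K$ in (3) has $N$ facets, and the $N$ lines are extreme points of it. Moreover:*

1. *$\Gamma$ is a mukkadvayam of order $q>N^{1/3}-1$.*
2. *The mukkadvayam checking step produces nothing.*
3. *$\Gamma\ne K$, and $K$ has at least $\exp\big((q+1)/(16\ln 2N)\big)$ extreme points.*

**Proof: Part 1.** Let $T$ be a set of at most $q$ lines. The smallest face of $K$ containing $T$ consists of the points of $K$ that vanish outside the union of $T$. By Theorem 4.1 it is the convex hull of $T$. So each line is an extreme point, and (D$_q$) holds.

Now let $U$ be a set of at most $q$ points. Suppose a linear function $\varphi^Tx$ vanishes on every line that misses $U$. Then $S^T\varphi$ is in the column space of $S^T$, and is supported on the lines meeting $U$. Theorem 4.1, with points and lines exchanged, gives

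$$S^T\varphi=\sum_{p\in U}c_pS^Te_p .$$

Thus $\varphi^Tx=\sum_{p\in U}c_px_p$ on $\mathcal L$. It follows that the lines missing $U$ span $\{x\in\mathcal L:x_p=0\text{ for }p\in U\}$. This proves (P$_q$).

Each point of $U$ lies on a line containing no other point of $U$. So the functions $x_p$, $p\in U$, are independent on $\mathcal L$, and $\dim F_U=n-|U|$. Taking $|U|=1$ and $|U|=2$ shows that the $F_p$ are $N$ distinct facets. Also $N<(q+1)^3$.

**Part 2.** Let $i\ne p$ be points. The minimum of $x_p$ over $F_i$ is attained on $F_{\{i,p\}}$, which is not a star face. For $x\in K$, (3) gives

$$q+1\ \ge\ x_p+\sum_{p'\sim p}x_{p'}=qx_p+1 .$$

So $x_p\le1$, with equality only if $x$ is supported on the lines through $p$. Some line through $p$ misses $i$, so the maximum of $x_p$ over $F_i$ is 1. By Theorem 4.1 its optimum face lies in $\Gamma$. If $i=p$, both optimum faces are $F_i$.

Represent $h\in\Omega$ by its vector of values on the lines. Then $\Omega$ is the set of nonnegative vectors of average 1 in the column space of $S^T$. Up to scaling, $D\subset\Omega$ is therefore the pair $\Gamma\subset K$ with points and lines exchanged. The same argument applies to it.

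**Part 3.** Let $H$ be a nondegenerate 2-dimensional subspace. Let $x$ equal $1/2$ on the points of $H\cup H^\perp$, and $0$ elsewhere.

A point of $H$ is collinear with all $q+1$ points of $H^\perp$ and with no other point of $H$. The same holds with $H$ and $H^\perp$ exchanged. Any other point is collinear with exactly one point of each. So $x$ satisfies (3). A line has at most two points in $H\cup H^\perp$, so the support of $x$ contains no line. Hence $x\notin\Gamma$.

Let $v$ be the number of extreme points of $K$, and let $g$ be a standard Gaussian vector in $\mathcal L\cap\mathbf 1^\perp$. We use two standard facts. First, $(E\|g\|)^2\ge n-1$. Second, the expected maximum of $t$ centered Gaussian variables of variance at most $s^2$ is at most $s\sqrt{2\ln t}$.

Every $x\in K$ has $\|x\|^2\le q+1$, because $x_p\le 1$. Also $(\mathbf 1+g/\|g\|_\infty)/(q^2+1)\in K$. With the Cauchy–Schwarz inequality we get

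$$\sqrt{2(q+1)\ln v}\ \ge\ E\max_{x\in K}g^Tx\ \ge\ \frac{1}{q^2+1}\,E\frac{\|g\|^2}{\|g\|_\infty}\ \ge\ \frac{n-1}{(q^2+1)\sqrt{2\ln 2N}} .$$

Since $n-1\ge N/2$, the bound follows. □

A procedure that stops after the face checks of order $q$ therefore declares this list complete. A procedure that works through the checks in increasing order makes at least $\binom Nq=\exp(\Omega(N^{1/3}\log N))$ of them before any fails.

**A Numerical Example**

For $q=2$, the points are the 15 edges of the complete graph on six nodes, and the lines are its 15 perfect matchings. Then $K$ is the 9-dimensional fractional perfect matching polytope, and $\Gamma$ is the perfect matching polytope. The list misses the ten extreme points supported on two disjoint triangles.

## 5 Polytopes on Which the Whole Procedure Fails

Theorem 4.2 makes no claim about the final step. For that we use a different family.

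Fix $k\ge3$ and let $d=2k+1$. Take variables $x_{j1},x_{j2}$ for $j\in\mathbb Z_d$. Put

$$X_j=x_{j1}+x_{j2},\qquad \sigma(x)=\sum_jX_j .$$

Let $K\subset R^{2d}$ be defined by

$$x\ge0,\qquad s_I(x)=1-\sum_{j\in I}X_j\ge0\quad\text{for all } I\subset\mathbb Z_d \text{ with } |I|=k. \tag{5}$$

**Theorem 5.1:** *For every $k\ge3$, the polytope (5) has a representation (1) and a feasible basis with the following property. Some run of the procedure of Section 3, started from a single extreme point, terminates with every extreme point listed except $0$. The convex hull of the final list is a mukkadvayam of order $k$.*

The proof takes up this section. We first describe the polytope, its dual and the basis.

**The extreme points:** At an extreme point, at most one of $x_{j1},x_{j2}$ is positive for each $j$. Write $\mathbf 1_B$ for the indicator vector of $B$. Sorting the coordinates of a feasible $X$ expresses it as a convex combination of $0$ and vectors $\mathbf 1_B/\min(|B|,k)$ for nested sets $B$. Those with $|B|\le k$ are averages of unit vectors.

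So the extreme points are $0$, the $2d$ **units** $e_{j1},e_{j2}$, and the **long points**

$$w(B,\alpha)=\frac1k\sum_{j\in B}e_{j,\alpha(j)},\qquad |B|\ge k+1,\quad \alpha:B\to\{1,2\}.$$

Each of these is determined by its tight constraints. Exactly $2d$ constraints are tight at $0$, and at each long point with $|B|=k+1$. Every constraint in (5) is tight at such a point, so each defines a facet.

Let $V$ be the set of units and long points, and let $\Gamma_V$ be its convex hull. The part of $K$ where $\sigma\le1$ is the simplex spanned by $0$ and the units. Therefore

$$\Gamma_V=\{x\in K:\sigma(x)\ge1\}.$$

Any set of at most $k$ units spans a face of $K$. This face is cut out by one equation $s_I=0$ and by setting the other coordinates to zero.

**A constant:** Let $C$ be the average of $\sigma$ over $V$, and put $P=2d(C-1)/C$. We claim that

$$k+1<P<d. \tag{6}$$

This is equivalent to $2d/(3k+1)<C<2$.

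Over all $3^d$ pairs $(B,\alpha)$, with no restriction on $|B|$, the average of $|B|/k$ is $2d/(3k)>1$. To pass to $V$, raise the values with $|B|=1$ to 1, and discard the other pairs with $|B|\le k$. Both changes increase the average, which proves the lower bound.

The only points with $\sigma>2$ are the $2^d$ points with $B=\mathbb Z_d$, where $\sigma=2+1/k$. There are $\binom d2 2^{d-2}>2^d$ points with $\sigma=2-1/k$. This proves the upper bound.

**The dual polytope of $\Gamma_V$:** Every affine function can be written as

$$h=\psi\,(\sigma-1)+\sum_i\lambda_ix_i,\qquad \psi=-h(0),\quad\lambda_i=h(e_i),$$

where $i$ runs over the $2d$ coordinates. The average of $V$ is $(C/2d)\mathbf 1$. We scale $\Omega$ by $C/2d$, which affects none of the tests. Its normalization becomes

$$P\psi+\sum_i\lambda_i=1. \tag{7}$$

The extreme points of $D$ are the functions $x_i$ and $\nu s_I$, where $\nu=1/(d+1-P)>1/(k+1)$. The only other extreme point of $\Omega$ is $h_0=(\sigma-1)/P$. Also $D=\{h\in\Omega:\psi\le0\}$.

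**The basis:** By (6), the number $\theta=(d-1)/(2d-1-P)$ lies in $(0,1)$. Choose a positive integer $L$ so large that $\omega=L^2$ satisfies

$$\varepsilon:=k^2P/\omega<(1-\theta)/3. \tag{8}$$

Write (5) in the form (1) with variables $x_{j1}$, $Lx_{j2}$ and $s_I$. As nonbasic variables take all $Lx_{j2}$, and the $s_I$ for the $d$ cyclic intervals $I$ of length $k$. They all vanish at the long point $\frac1k\sum_je_{j1}$. The resulting norm on direction vectors is

$$\|x\|^2=X^TMX+\omega\sum_jx_{j2}^2 ,$$

where $M_{jl}$ is $k$ minus the cyclic distance between $j$ and $l$. Direct calculation gives $M\mathbf 1=k^2\mathbf 1$ and

$$M\big(e_j-\tfrac12e_{j-1}-\tfrac12e_{j+1}\big)=e_j-\tfrac12e_{j-k}-\tfrac12e_{j+k}, \tag{9}$$

$$M\big(2e_j+e_{j-k}+e_{j+k}-\kappa\mathbf 1\big)=e_j,\qquad \kappa=(2k-1)/k^2. \tag{10}$$

By (10), $M$ is invertible. So these variables determine $x$, and the remaining variables form a feasible basis.

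**Theorem 5.2:** *Some run of the LD, NS-1 and dual polytope steps starts from one unit and reaches a mukkadvayam with list $V$.*

**Proof:** Applying LD to $K$ with the functions $x_i$ lists all the units. Maximizing $\sigma-1$ then adds a long point. We first show that the run can continue without listing $0$.

Suppose $0$ maximizes $c^Tx$ over $K$. Then $\gamma=\max_ic_i\le0$. Some unit has value $\gamma$, and every long point has value at most $\gamma(k+1)/k$. So a long point can maximize $c^Tx$ over $\Gamma$ only if this maximum is $0$, and then at least $k+1$ units also attain it. Consider the three steps.

- *NS-1.* If $0$ were optimal, the exposed edge of $\Gamma$ would join two units. It would then be an edge of $K$, which it is not.
- *LD on a facet.* Only the facets $x_i=0$ contain $0$. If one of them is a star face, its listed points all satisfy $\sigma=1$. We maximize $\sigma-1$ over it.
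- *The dual polytope step.* By the observation above, $0$ can be produced only from the facet of $\Gamma$ spanned by the units. The chosen edge of $D$ corresponds to a ridge $R$ of $K$.

  This ridge contains a long point. Indeed, either $R$ is defined by two zero coordinates, or it lies in a facet $s_I=0$, which contains only $2k$ units while $\dim R=4k$. So we can choose $z$ in the relative interior of $R$ with $\sigma(z)>1$, and maximize $-h(z)$. This exposes the chosen edge of $D$, and its optimum over $\Omega$ is nonnegative. No positive multiple of $\sigma-1$ is optimal.

The run therefore reaches a mukkadvayam whose list $W\subset V$ contains all units and a long point. We show that $W=V$.

Let $w=w(B,\alpha)\in W$. Use as coordinates the $X_j$ for $j\in B$, and the $x_i$ that vanish at $w$. The cone of feasible directions of $K$ at $w$ is then the product of an orthant with

$$R_B=\Big\{\delta\in R^B:\ \sum_{j\in I}\delta_j\le0\text{ for all } I\subset B,\ |I|=k\Big\}.$$

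The edges of $\Gamma$ at $w$ are edges of $K$, and they span the space. So they include every ray of the orthant. These edges lead to the points obtained by changing one value of $\alpha$, or by adding one element to $B$. Hence membership in $W$ depends only on $B$, and the family $\mathcal B$ of listed sets $B$ is closed under taking supersets.

Suppose some $j$ belongs to every set in $\mathcal B$. Take a set $B_0$ of size $k+1$ with $j\notin B_0$, and two elements $a,b\in B_0$. The facets $s_{B_0\setminus\{a\}}=0$ and $s_{B_0\setminus\{b\}}=0$ meet in a ridge, because both contain the nondegenerate points $w(B_0,\alpha)$. All listed points of this ridge satisfy $X_j=X_a$, and the points $w(B_0,\alpha)$ do not. So the ridge is a star face, a contradiction. Thus $\mathbb Z_d\setminus\{j\}\in\mathcal B$ for every $j$.

Finally let $w=w(B,\alpha)\in W$ with $|B|\ge k+2$, and let $j\in B$. The direction from $w$ to a listed point with set $\mathbb Z_d\setminus\{j\}$ has component $-e_j/k$ in $R_B$. This spans an extreme ray of $R_B$, because the $k$-subsets of $B\setminus\{j\}$ force all other coordinates to be zero. So that ray is an edge direction of $\Gamma$, and $B\setminus\{j\}\in\mathcal B$. Descending from $\mathbb Z_d$ gives $W=V$. □

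From now on $\Gamma=\Gamma_V$.

**Theorem 5.3:** *$\Gamma$ is a mukkadvayam of order $k$, and the mukkadvayam checking step produces nothing.*

**Proof:** A star face of $K$ must contain $0$ and no long point. An intersection of at most $k$ facets that contains $0$ leaves at least $k+1$ pairs of variables unrestricted. So it contains a long point, which proves (P$_k$).

If $T$ contains a long point, then $K$ and $\Gamma$ coincide near the average of $T$. Otherwise $T$ consists of at most $k$ units, and spans a face of $K$. This proves (D$_k$).

In the checking step on $K$, only the facets $x_i=0$ need attention. On such a facet:

- the minimum of a coordinate is covered by (P$_2$);
- the maximum of another coordinate is attained only at a unit;
- the minimum of $s_I$ is not attained at $0$;
- the maximum of $s_I$ is attained at a long point with $B=\mathbb Z_d\setminus I$.

A star face of $\Omega$ must contain $h_0$ and none of the $\nu s_I$. So only the facets $H_w$ with $w$ a unit need attention.

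Suppose $w'$ is a unit. Some $\nu s_I$ vanishes at both $w$ and $w'$, and so minimizes $h(w')$ over $H_w$. It also maximizes if $w'=w$. If $w'\ne w$, then $h_0(w')=0$ is not the maximum.

Suppose $w'$ is long. By (6), $0<h_0(w')\le(k+1)/(kP)<1/k$. The facet $H_w$ contains coordinate functions with values $0$ and $1/k$ at $w'$. So $h_0$ is optimal in neither direction. □

**Theorem 5.4:** *The final step on $K$ produces nothing.*

**Proof:** It suffices to show that each nearest point $x^*$ lies in a face of $K$ not containing $0$, or has $\sigma(x^*)>1$. This is clear for the facets $s_I=0$.

**Case 1: The facet is $x_{j2}=0$.** Every point of it has squared distance at least $\omega w_{j2}^2$ from $w$. Equality holds at the point obtained by moving the entry $w_{j2}$ to position $(j,1)$. So $x^*$ is that point, which is listed.

**Case 2: The facet is $x_{j1}=0$, and $w=e_{j1}$.** Let $Z=\{x\ge0:x_{j1}=0\}$, and put

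$$z=\frac{\omega}{1+\omega}\cdot\frac{e_{j-1,1}+e_{j+1,1}}2+\frac{e_{j2}}{1+\omega},\qquad \rho=e_{j1}-z .$$

By (9), $\langle\rho,e_i\rangle\le0$ for all $i\ne(j,1)$, with equality on the support of $z$. So $z$ is the point of $Z$ nearest to $w$. It lies in a triangle of units, which is a face of $K$ since $k\ge3$. Hence $x^*=z$. Note also that $\|\rho\|^2=\omega/(1+\omega)<1$.

**Case 3: The facet is $x_{j1}=0$, and $w$ is long.** We may assume that no $s_I$ vanishes at $x^*$. Then $x^*$ is the point of $Z$ nearest to $w$. Since $w-\rho/k\in Z$, we have $\|w-x^*\|\le\|\rho\|/k$.

The vector $u=\sum_le_{l1}-\rho$ lies in $Z$, so $\langle w-x^*,u\rangle\le0$. With $M\mathbf 1=k^2\mathbf 1$ this gives

$$k^2\big(\sigma(w)-\sigma(x^*)\big)\le\langle w-x^*,\rho\rangle<1/k .$$

Hence $\sigma(x^*)>1+1/k-1/k^3>1$. □

**Theorem 5.5:** *The final step on $\Omega$ produces nothing.*

**Proof:** Let $f\notin H_w$ be an extreme point of $D$, and let $h^*$ be the point of $H_w$ nearest to $f$. If $h^*$ vanishes at a long point, its smallest face avoids $h_0$, and so lies in $D$.

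Assume it does not. Then $w=e_t$ is a unit, with $t=(j,1)$ or $t=(j,2)$. Also $h^*$ minimizes the distance to $f$ subject only to (7), $\lambda\ge0$ and $\lambda_t=0$. Let $(\psi,\lambda)$ be its coefficients. If $\psi<0$, then $D$ and $\Omega$ coincide near $h^*$, and we are done. We suppose that $\psi\ge0$ and derive a contradiction.

Put $S_1=\sum_l\lambda_{l1}$ and $S_2=\sum_l\lambda_{l2}$, so that $S_1+S_2+P\psi=1$. Write the linear part of $f-h^*$ as

$$\sum_l\xi_lX_l+\sum_l\eta_lx_{l2},\qquad\text{and let } \Xi=\sum_l\xi_l .$$

Up to a constant factor, its squared norm is $\omega\,\xi^TM^{-1}\xi+\eta^T\eta$. Let $y_i$ be its inner product with the function $x_i$. Then

$$y_{l2}=\eta_l,\qquad y_{l1}+y_{l2}=\omega(M^{-1}\xi)_l,\qquad \sum_iy_i=\omega\,\Xi/k^2 .$$

Increasing $\lambda_i$ subject to (7) moves the linear part of $h^*$ in the direction $x_i-\sigma/P$. So the optimality conditions are

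$$y_i\le\tau:=\frac{\omega\,\Xi}{k^2P}\quad\text{for } i\ne t,\qquad\text{with equality if }\lambda_i>0. \tag{11}$$

The function $f$ is either $x_t$ or some $\nu s_I$. In both cases $\eta_l=\lambda_{l1}-\lambda_{l2}\ge-1$ for $l\ne j$. Hence $\tau\ge-1$, that is,

$$\Xi\ge-\varepsilon. \tag{12}$$

**Case 1: $f=\nu s_I$.** Here $\Xi=-k\nu-d\psi-S_1<-k/(k+1)$. This contradicts (8) and (12).

**Case 2: $f=x_{j2}$.** Here $\Xi=-d\psi-S_1$. So $\tau\le0$ and $d\psi+S_1\le\varepsilon$. Summing (11) and using $\sum_iy_i=P\tau$, we get

$$(2d-1-P)(-\tau)\le y_t=1+\lambda_{j1}\le1+\varepsilon .$$

For $l\ne j$, (11) shows that $\lambda_{l2}$ is either $0$ or $\lambda_{l1}-\tau$. Thus

$$S_2\le S_1+(d-1)(-\tau)\le\varepsilon+\theta(1+\varepsilon).$$

It follows that $1=S_1+P\psi+S_2\le\theta+3\varepsilon$, contrary to (8).

**Case 3: $f=x_{j1}$.** Here $\xi_j=1-\psi$, and $\xi_l=-\psi-\lambda_{l1}$ for $l\ne j$. Hence

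$$\Xi=1-d\psi-S_1=S_2-(d-P)\psi .$$

By (10),

$$(M^{-1}\xi)_{j+k}+(M^{-1}\xi)_{j-k}\ \ge\ 2-8\psi-2S_1-2\kappa\,\Xi\ =\ 2(1-\kappa)\,\Xi+2(d-4)\psi .$$

By (11), the left side is at most $4\,\Xi/(k^2P)$. Put $c=1-\kappa-2/(k^2P)$. Since $1-\kappa=(k-1)^2/k^2$, we have $0<c<1$. Substituting for $\Xi$ gives

$$\big(d-4-c(d-P)\big)\psi+cS_2\le0 .$$

By (6), $d-4\ge k>d-P$. So $\psi=S_2=0$, and then $\Xi=\tau=0$. Now (11) gives $\lambda_{l1}=\eta_l\le0$ for $l\ne j$. Thus $S_1=0$ as well, which contradicts (7). □

Theorems 5.2 to 5.5 together prove Theorem 5.1.

**A Numerical Example**

For $k=3$, the polytope has dimension 14, with 49 facets and 1823 extreme points. Here $C=4613/2733$, $P\approx5.706$ and $\theta\approx0.823$, so $L=30$ satisfies (8). The run above lists 1822 extreme points and then declares the list complete.

## 6 Neighborly Polytopes With Neighborly Duals

A polytope is **$k$-neighborly** if every set of at most $k$ extreme points is the set of extreme points of a face. Its dual is $k$-neighborly exactly when the following holds.

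**Property 6.1:** For every facet, and every set of at most $k$ other facets, some extreme point lies on all the others and not on the first.

The lists of Section 4 show both features with $k=q$. Any $q$ listed points span a face, and Property 6.1 is witnessed by listed points. Yet they involve only about $k^3$ points and facets. We now show that for large $k$ no complete list of that size can behave this way, except in a simplex.

Let $\mathcal C$ be the cone over a polytope with $r$ extreme points and $m$ facets. Let $\phi$ be the number of faces of $\mathcal C$. For a face $E$, let $\mathcal C/E$ be the image of $\mathcal C$ modulo the span of $E$. This is a pointed cone, whose faces correspond to the faces of $\mathcal C$ containing $E$.

A cone is **simplicial** if its extreme rays are linearly independent. We use the standard fact that a pointed polyhedral cone of dimension $t$ has at least $2^t$ faces [5].

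**Theorem 6.1:** *Under Property 6.1, there are at most $m\phi/2^{k+1}$ faces $E$ for which $\mathcal C/E$ is not simplicial.*

**Proof:** Suppose $\mathcal C/E$ is not simplicial. Then one of its facets misses at least two extreme rays, since otherwise the rays would be independent. Let $b\ge0$ define this facet, and put $R=\{x\in\mathcal C/E:b(x)=1\}$.

No $x\in R$ lies on all the other facets. If one did, then $w-x\in\mathcal C/E$ for every $w\in R$, and both extreme rays would pass through $x$.

Choose a minimal set $a_1,\dots,a_t$ of the other facet functions with no common zero in $R$. Property 6.1 gives $t\ge k+1$. By minimality, for each $i$ there is $x^i\in R$ with $a_l(x^i)=0$ for all $l\ne i$.

For a positive vector $p\in R^t$, consider the LP

$$\text{minimize }\tau\quad\text{subject to } x\in R,\quad a_i(x)\le\tau p_i\ \text{ for all } i .$$

Its optimum value is positive. At an optimum all $t$ inequalities are tight. If the $i$th were slack, a small move toward $x^i$ would decrease $\tau$.

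Choose an optimal $x$ whose smallest face $F$ in $\mathcal C/E$ has the least dimension. Then $F$ meets $\{b=0\}$ only in $0$. Otherwise we could subtract from $x$ a vector of this intersection and reach an optimum in a smaller face.

So every positive $p$ is in the image, under $(a_1,\dots,a_t)$, of a face meeting $\{b=0\}$ only in $0$. There are finitely many faces, so one of these has dimension at least $k+1$. Its faces give at least $2^{k+1}$ faces of $\mathcal C$ that meet the facet $\{b=0\}$ exactly in $E$.

For a fixed facet, these families are disjoint for different $E$. So each facet accounts for at most $\phi/2^{k+1}$ faces $E$. □

**Theorem 6.2:** *Suppose a polytope with $r$ extreme points and $m$ facets is not a simplex, and that both it and its dual are $k$-neighborly. Then*

$$(r+m)(r+m+1)\ge2^{k+1}.$$

**Proof:** Call a face $E$ of $\mathcal C$ **good** if both $E$ and $\mathcal C/E$ are simplicial. Apply Theorem 6.1 to $\mathcal C$ and to its dual cone. At most $(r+m)\phi/2^{k+1}$ faces are not good.

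Call two faces neighbors if one is a facet of the other. A face has at most $r+m$ neighbors. So if the stated inequality fails, there is a good face $E$ all of whose neighbors are good.

Let $u^1,\dots,u^j$ generate the extreme rays of $E$, and let $s=\dim\mathcal C$. Since $\mathcal C/E$ is simplicial, $E$ is a facet of exactly $s-j$ faces. Each of these is simplicial, so it has exactly one extreme ray outside $E$. Let $u^{j+1},\dots,u^s$ generate these rays. Then $u^1,\dots,u^s$ is a basis.

We claim that for each $i$, some facet of $\mathcal C$ contains all these vectors except $u^i$. For $i>j$ this holds because $\mathcal C/E$ is simplicial.

For $i\le j$, let $E'$ be the facet of $E$ that omits $u^i$. Each of $u^i,u^{j+1},\dots,u^s$ generates a face together with $E'$. So their images are $s-j+1$ independent extreme rays of the simplicial cone $\mathcal C/E'$. They are therefore all its extreme rays, and the claim follows.

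By the claim, each coordinate function of the basis is nonnegative on $\mathcal C$. So $\mathcal C$ is generated by the basis, and the polytope is a simplex. This is a contradiction. □

Two questions remain open. We do not know whether the exponent $1/3$ in Theorem 4.2 is the best possible. We also do not know whether a single family can have polynomial order, as in Section 4, and pass the final step, as in Section 5.
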